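\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:} }
\newcommand{\eop}{\hfill$\square$}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\begin{document}

\begin{center}
{\large\sc On the Asymptotic Distribution of the Cross-Validated Bandwidth\\ for Local Linear Regression without Trimming}\\[.15in]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Normal inference with a data-driven bandwidth is usually justified by the claim that its ratio to a nonstochastic sequence tends to one. For least squares cross-validation this has been proved when the criterion is confined to a region where the design density is bounded away from zero. We determine what happens to the Gaussian-kernel local linear estimator when the criterion sums over all observations. The answer depends on the extreme value index $\gamma$ of the regressor. If $\gamma<-1/9$, the classical theory holds. If $-1/9<\gamma<1$, which includes normal regressors, the bandwidth has order $n^{-(1-\gamma)/(6+4\gamma)}$, up to a slowly varying factor, rather than $n^{-1/5}$. It has a nondegenerate limit law, which we identify, and the coverage of the conventional confidence interval tends to zero at every point of nonzero curvature. If $\gamma>1$, the estimator is inconsistent. In the middle range the ratio condition of Martins-Filho and Saraiva (2014) fails for every nonstochastic sequence, yet the centered and studentized estimator is still asymptotically normal.

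\section{Introduction}

Let $Y_t=m(X_t)+\epsilon_t$ for $t=1,\ldots,n$. The local polynomial estimator $\hat m_p(x;h)$ of order $p$ is the intercept $\beta_0$ in the minimizer of
$$\sum_{t=1}^n\Big(Y_t-\sum_{j=0}^p\beta_j(X_t-x)^j\Big)^2K\Big(\frac{X_t-x}{h}\Big).$$
Masry and Fan (1997) prove its asymptotic normality for nonstochastic bandwidths. Martins-Filho and Saraiva (2014), following Boente and Fraiman (1995) and Ziegler (2004), show that a stochastic bandwidth $\hat h_n$ gives the same limit whenever
\begin{equation}\label{ratio}
\hat h_n/h_n\pto1\quad\mbox{for a suitable nonstochastic sequence }h_n.
\end{equation}
Their leading example is cross-validation, which they implement by minimizing
\begin{equation}\label{cv}
CV(h)=\sum_{t=1}^n\big(Y_t-\hat m_{1,-t}(X_t;h)\big)^2,
\end{equation}
where $\hat m_{1,-t}$ is the local linear estimator computed without observation $t$.

The theorems that deliver (\ref{ratio}) with $h_n\asymp n^{-1/5}$ include H\"ardle, Hall and Marron (1988), Xia and Li (2002) and Li and Racine (2004). They keep regions of low design density out of the criterion, either with a weight function or by an assumption on the design. They therefore say nothing about (\ref{cv}) when, for instance, $X_t$ is normal. It is tempting to regard the weight function as a device of proof that may be omitted in applications.

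Sparse designs are known to cause difficulties. Seifert and Gasser (1996) show that local linear estimators with compactly supported kernels have infinite unconditional variance. Cheng, Hall and Titterington (1997) use a kernel of infinite support to stabilize them. Hall, Marron, Neumann and Titterington (1997) analyze local linear smoothing where the design density is low and construct adaptive bandwidths. Taylor and Einbeck (2013) modify generalized cross-validation to limit the influence of sparse data. In density estimation, the tail sensitivity of \emph{likelihood} cross-validation is established by Schuster and Gregory (1981) and Hall (1987). To our knowledge, neither the order nor the limit law of the minimizer of (\ref{cv}) has been obtained for designs with tails.

In this paper we obtain both, and find that the weight function cannot be omitted. For a standard normal regressor,
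$$n^{1/6}(\log n)^{1/3}\,\hat h_n\dto cU,\qquad U=\mathop{\rm argmin}_{u>0}\{u^4+S(u)\},$$
where $c$ is explicit and $S$ is a decreasing jump process with stable marginals of index $1/2$.

The mechanism is as follows. Suppose that $N$ design points lie where the spacings exceed the effective width of the kernel. Among them are a few pairs whose separation is about $1/N$ of the local spacing. When a neighbor of such a pair is deleted, it is predicted by the line through the pair, with an error of order $N$. These few terms add $N^2$ to (\ref{cv}). When $\gamma>-1/9$, it is they, and not the usual variance term, that balance the squared bias.

We use the Gaussian kernel, for which (\ref{cv}) is always defined. With a kernel supported on $[-1,1]$, (\ref{cv}) is undefined unless $h$ is at least the distance from every point to its second nearest neighbor. For a normal design that alone forces $h$ to be at least of order $(\log n)^{-1/2}$.

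\section{Preliminary Results and Assumptions}

Throughout, $K(u)=e^{-u^2/2}$. Almost surely $CV$ extends continuously to $[0,\infty]$, and $\hat h_n$ denotes any measurable minimizer over this whole range.

\medskip
\noindent\textbf{A1.} 1. The $X_t$ are independent with distribution function $F$ and bounded density $f$. The density is continuous and positive on an open interval $J$, vanishes outside $J$, and is monotone near each end of $J$. 2. As $v\downarrow0$, $f(F^{-1}(v))$ and $f(F^{-1}(1-v))$ are regularly varying with indices $1+\gamma_-$ and $1+\gamma_+$, and $\gamma\equiv\max(\gamma_-,\gamma_+)>-1$.

\medskip
A1.2 is the tail classification of Parzen (1979), and $\gamma$ is the extreme value index of the heavier tail. It implies that
$$G(y)=P(f(X_t)\le y)\quad\mbox{is regularly varying at zero with index}\quad\kappa=\frac1{1+\gamma}.$$
The interval $J$ is bounded if $\gamma<0$, and $EX_t^2=\infty$ if $\gamma>1/2$.

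\medskip
\noindent\textbf{A2.} The process $\{\epsilon_t\}$ is strictly stationary, ergodic and independent of $\{X_t\}$. It has mean zero, variance $\sigma^2>0$ and finite moments of all orders. We write $\mu=E|\epsilon-\epsilon'|$, where $\epsilon,\epsilon'$ are independent copies of $\epsilon_1$.

\medskip
\noindent\textbf{A3.} 1. The functions $m,m',m''$ are bounded and continuous on $J$, and $B\equiv\frac14E\{m''(X_t)^2\}>0$. 2. For each $h\in(0,\infty)$ the population fit $m_h$ differs from $m$ somewhere on $J$. Here $m_h(x)$ is the intercept in the minimizer of $E\{(Y_t-\beta_0-\beta_1(X_t-x))^2K((X_t-x)/h)\}$.

\medskip
A3.2 serves only to exclude bandwidths that do not tend to zero. It can be dropped if the search is confined to, say, $h\le1/\log n$. It is automatic if $m$ is not real analytic, because $m_h$ is. It also holds for $m(x)=\sin x$ under a normal design, where $m_h$ is unbounded.

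\medskip
\noindent\textbf{A4.} $\bar\epsilon\equiv n^{-1}\sum_t\epsilon_t=O_p(n^{-1/2})$.

\medskip
A4 follows from the mixing condition of Martins-Filho and Saraiva (2014) by Davydov's inequality. It is not needed for the results on $\hat h_n$ itself.

Our first lemma is deterministic. Fix an evaluation point and let $d_1,d_2,\ldots$ be the distinct signed distances to the design points, labeled so that $|d_1|\le|d_2|\le\cdots$. Let $K_j=K(d_j/h)$ and let $w$ be the vector of local linear weights. The line through points $j$ and $l$ has the weight vector $v^{jl}$, with entries $d_l/(d_l-d_j)$ at $j$, $d_j/(d_j-d_l)$ at $l$, and zero elsewhere. Put $R=\max_{l\ge2}|d_l|/|d_l-d_1|$. Part (i) is Jacobi's classical representation of least squares.

\begin{lemma}\label{weights}
For every $h\in(0,\infty]$ the following hold.

(i) $w=\sum_{j<l}\pi_{jl}v^{jl}$, where the $\pi_{jl}$ sum to one and are proportional to $K_jK_l(d_j-d_l)^2$.

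(ii) $\|w\|^2\le(K_1/K_l)\|v^{1l}\|^2$ for each $l\ge2$. Also, $\|w\|^2\le3R^2$ and $\sum_j|w_j|\le3R(\sum_{l\ge2}K_l/K_2)^{1/2}$.

(iii) For every vector $Y$,
$$|Y'w-Y'v^{12}|\le\Xi\,\big(\max_j|Y_j|+|Y'v^{12}|\big),\qquad\Xi=\frac4{(d_1-d_2)^2}\sum_{l\ge3}l\,d_l^2\,\frac{K_l}{K_2}.$$
\end{lemma}

We next define the limit process. For $z\in(0,\infty)^4$ let
$$\tau_-(z)=\big(\min(z_1,z_2+z_3)^2-z_2^2\big)_+^{1/2},\qquad\tau_+(z)=\big(\min(z_4,z_2+z_3)^2-z_3^2\big)_+^{1/2},$$
and $q_u(z)=z_2^2\mathbf 1\{\tau_-(z)>u\}+z_3^2\mathbf 1\{\tau_+(z)>u\}$. Let $\Pi$ be a Poisson process of points $(y,z)\in(0,\infty)^5$ with intensity
\begin{equation}\label{intensity}
\kappa\,\Gamma(\kappa+5)\,(z_1+z_2+z_3+z_4)^{-\kappa-5}\,dy\,dz,
\end{equation}
and set
$$S(u)=\sum_{(y,z)\in\Pi}q_u(z)/y^2,\qquad u>0.$$
Here $y$ represents the gap within a close pair, $z_1,z_2$ the two gaps to its left, and $z_3,z_4$ the two gaps to its right.

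\begin{lemma}\label{limit}
Almost surely $S$ is positive, finite, nonincreasing and right continuous, with $S(0+)=\infty$. Each $S(u)$ is stable of index $1/2$. The function $u^4+S(u)$ has an almost surely unique minimizer $U\in(0,\infty)$, and $P(U>v)\asymp v^{-2-\kappa}$ as $v\to\infty$.
\end{lemma}

Let $x_1<\cdots<x_n$ be the ordered regressors. Let $e_i$ be the value of $\epsilon_t-\bar\epsilon$ that goes with $x_i$, and let $r_i(h)$ be the deleted residual at $x_i$. For $h\in(H/2,H]$, with $H$ an integer power of $2$, call $i$ \emph{sparse} if $nf(x_i)H<\log^2n$ and \emph{dense} otherwise. Then
\begin{equation}\label{split}
CV(h)-\sum_{i=1}^ne_i^2=D_n(h)+L_n(h),\quad D_n(h)=\sum_{i\ \rm dense}r_i(h)^2-\sum_{i=1}^ne_i^2,\quad L_n(h)=\sum_{i\ \rm sparse}r_i(h)^2.
\end{equation}
For an interval $A\subset J$ of length $|A|$ define
$$\Psi_A(h)=\frac{nh^4}4\int_A(m'')^2f+\frac{\sigma^2|A|}{2\sqrt\pi\,h},\qquad\mathcal N(h)=n(nh)^{-\kappa},\qquad\nu(a)=1-\kappa(1-a),$$
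so that $\mathcal N(n^{-a})=n^{\nu(a)}$. The remaining lemmas assume A1, A2 and A3.1. We write ``whp'' for ``with probability tending to one.''

\begin{lemma}\label{dense}
Let $a,\delta\in(0,1)$ and $\eta_n\to0$.

(i) Let $A\subset J$ be a compact interval on which $m''$ is not identically zero. Then whp $D_n(h)\ge(1-\delta)\Psi_A(h)-n^\delta\mathcal N(h)$ for all $h\in[n^{-a},\eta_n]$.

(ii) For nonstochastic $h=n^{-a+o(1)}$, $D_n(h)\le(B+o_p(1))nh^4+O_p(n^\delta\{h^{-1}+\mathcal N(h)\})$. If $\gamma<0$, then also $D_n(h)\le(1+o_p(1))\Psi_J(h)$.
\end{lemma}

\begin{lemma}\label{sparse}
Let $0\le a<1$ with $\nu=\nu(a)>0$, and let $\tilde h=n^{-a+o(1)}$ be nonstochastic. Put $s=2\tilde h\sqrt{\nu\log n}$ and $N=nG(1/(ns))=n^{\nu+o(1)}$. There are random functions $S_n$, whose finite dimensional distributions converge to those of $S$, such that for each $u>0$:

(i) $\inf_{h\le u\tilde h}L_n(h)\ge\mu^2N^2\{S_n(u)-o_p(1)\}$;

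(ii) if $a>0$, then $L_n(u\tilde h)\le\mu^2N^2\{S_n(u)+o_p(1)\}$.
\end{lemma}

Let $m_\infty$ be the best linear predictor of $Y_t$ if $EX_t^2<\infty$, and the constant $Em(X_t)$ otherwise.

\begin{lemma}\label{large}
Almost surely, along any sample sizes tending to infinity and any bandwidths tending to $h\in(0,\infty]$, the local linear fits and the deleted fits approach $m_h$ uniformly on compact subsets of $J$. If A3.2 holds, then $\liminf_n\inf_{h\ge\eta}CV(h)/n>\sigma^2$ almost surely for each $\eta>0$.
\end{lemma}

\section{Main Results}

For $-1/9<\gamma<1$ put
$$\rho=\frac{1-\gamma}{6+4\gamma}\in\Big(0,\frac15\Big),\qquad\nu=\nu(\rho)=\frac12-2\rho,$$
\begin{equation}\label{hn}
h_n=\inf\Big\{h>0:\ \sqrt{Bn}\,h^2\ge\mu\,nG\Big(\frac1{2nh\sqrt{\nu\log n}}\Big)\Big\}.
\end{equation}
By regular variation, $h_n$ is $n^{-\rho}$ times a slowly varying factor, and the two sides of the inequality in (\ref{hn}) are asymptotically equivalent at $h_n$.

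\begin{theorem}\label{main}
Suppose A1 through A3 hold.

(a) If $\gamma<-1/9$, then $\hat h_n/h_n^*\pto1$, where $h_n^*=\{\sigma^2|J|/(8\sqrt\pi Bn)\}^{1/5}$.

(b) If $-1/9<\gamma<1$, then $\hat h_n/h_n\dto U$. Consequently (\ref{ratio}) fails for every nonstochastic sequence.

(c) If $\gamma>1$, then $\hat h_n\pto\infty$ and $\hat m_1(x;\hat h_n)\pto Em(X_t)$ for every $x\in J$.
\end{theorem}

The law of $U$ depends only on $\gamma$. In case (b) the errors enter only through their mean difference $\mu$, and their serial dependence plays no role.

We turn to inference in case (b). Fix $x\in J$ and $p$, and write $\hat m_p(x;h)=\sum_tw_t(h)Y_t$. Let $\bar m_p(x;h)=\sum_tw_t(h)m(X_t)$ and ${\rm se}(h)=\tilde\sigma\|w(h)\|$, where $\tilde\sigma$ is any consistent estimator of $\sigma$.

\begin{theorem}\label{normal}
Suppose A1 through A4 hold and $-1/9<\gamma<1$. Then
$$\Big(\frac{\hat h_n}{h_n},\ \frac{\hat m_p(x;\hat h_n)-\bar m_p(x;\hat h_n)}{{\rm se}(\hat h_n)}\Big)\dto(U,Z),$$
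where $Z$ is standard normal and independent of $U$.
\end{theorem}

Thus centered normality survives the failure of (\ref{ratio}). The damage is done by the bias, as the next corollary shows.

\begin{corollary}\label{cover}
Under the assumptions of Theorem \ref{normal},
$$h_n^{-2}\{\hat m_1(x;\hat h_n)-m(x)\}\dto\tfrac12m''(x)U^2.$$
Let $p$ be odd, let $m^{(p+1)}$ be continuous near $x$, and put $\gamma_p=(2p-3)/(2p+7)$. The probability that $\hat m_p(x;\hat h_n)\pm z_{1-\alpha/2}\,{\rm se}(\hat h_n)$ covers $m(x)$ tends to $1-\alpha$ if $\gamma<\gamma_p$. It tends to zero if $\gamma>\gamma_p$ and $m^{(p+1)}(x)\ne0$.
\end{corollary}

When $m''(x)\ne0$, the limit law of the local linear estimator is one-sided and, by Lemma \ref{limit}, has infinite variance. Since $\gamma_1=-1/9$, the conventional interval then fails throughout case (b). Fitting a higher order at the same bandwidth, as in the robust bias correction of Calonico, Cattaneo and Farrell (2018), helps only up to a point. For a local cubic the threshold is $\gamma_3=3/13$.

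The last result shows that cross-validation is responding to a real defect of the estimator in the tails. No single bandwidth, however chosen, attains the rate $n^{-4/5}$ for prediction.

\begin{corollary}\label{ise}
Under the assumptions of Theorem \ref{normal}, for each $\varepsilon>0$ there is $c>0$ such that
$$\liminf_nP\Big(\inf_{h>0}\int\{\hat m_1(x;h)-m(x)\}^2f(x)\,dx\ge ch_n^4\Big)\ge1-\varepsilon.$$
\end{corollary}

\section{Examples}

The table gives the order of $\hat h_n$, up to slowly varying factors, for some familiar designs.

\begin{center}
\begin{tabular}{llll}\hline
Design&$\gamma$&Order of $\hat h_n$&Condition (\ref{ratio})\\\hline
Beta$(\beta,\beta)$, $1<\beta<9$&$-1/\beta$&$n^{-1/5}$&holds\\
Beta$(\beta,\beta)$, $\beta>9$&$-1/\beta$&$n^{-(\beta+1)/(6\beta-4)}$&fails\\
Normal, exponential, lognormal&$0$&$n^{-1/6}$&fails\\
Student $t_k$, $k>1$&$1/k$&$n^{-(k-1)/(6k+4)}$&fails\\
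Student $t_k$, $k<1$&$1/k$&tends to $\infty$&fails\\\hline
\end{tabular}
\end{center}

The standard normal law has $G(y)\sim2y/\sqrt{2\log(1/y)}$, and the standard exponential has $G(y)=y$. These give, respectively,
$$h_n\sim\Big(\frac{18\mu^2}{5Bn\log^2n}\Big)^{1/6}\qquad\mbox{and}\qquad h_n\sim\Big(\frac{3\mu^2}{2Bn\log n}\Big)^{1/6}.$$
In the normal case $h_n$ separates from $n^{-1/5}$ very slowly, so the limit should not be read as an approximation at ordinary sample sizes. The separation is much faster for heavier tails. With a $t_3$ regressor the estimator converges at rate $n^{-2/11}$ instead of $n^{-2/5}$, up to logarithms, and the local cubic interval fails as well. The Beta$(2,2)$ design simulated by Martins-Filho and Saraiva (2014) falls under case (a).

\section{Final Remarks}

Untrimmed cross-validation for the local linear estimator has two thresholds. The classical rate is lost at $\gamma=-1/9$, and consistency is lost at $\gamma=1$. Every unbounded design satisfying A1 has $\gamma\ge0$ and so lies beyond the first. For inference at interior points, the weight function in the existing theory should therefore be treated as part of the method.

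The results concern the estimator without ridge regularization. They allow dependent errors, but require independent regressors and errors independent of the regressors. The critical values $\gamma=-1/9$ and $\gamma=1$ are not treated.

\section*{Appendix: Proofs}

The letters $c,C$ denote positive constants, and a dot denotes differentiation with respect to $\log h$. Let $w_i=(w_{ij})_j$ be the weights of the deleted fit at $x_i$, with $w_{ii}=0$. Since they sum to one,
$$r_i=e_i-b_i-g_i,\qquad b_i=\sum_jw_{ij}m(x_j)-m(x_i),\qquad g_i=\sum_jw_{ij}e_j.$$
Lemma \ref{weights}(i) and the remainder formula for linear interpolation give
\begin{equation}\label{bias}
b_i=-\tfrac12\sum_{j<l}\pi_{jl}\,m''(x^*_{jl})\,d_jd_l,
\end{equation}
with points $x^*_{jl}\in J$ that do not depend on $h$. We first collect four tools.

\smallskip
\noindent\emph{Permutations.} Let $\mathcal F$ be generated by $x_1,\ldots,x_n$ and the unordered errors. The ranks of the $X_t$ are uniform and independent of the order statistics and the errors. Hence, given $\mathcal F$, $e=(e_i)$ is a uniform permutation of numbers with sum zero. By A2, their empirical law and moments converge to those of $\epsilon_1$, and $\max|e_i|=O_p(n^\delta)$ for all $\delta>0$. Put $\hat\sigma^2=n^{-1}\sum e_i^2$. Whp, for all $\mathcal F$-measurable vectors $v$ and matrices $Q$,
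\begin{equation}\label{perm}
E\{(v'e)^2|\mathcal F\}\le C\|v\|^2,\qquad E\{(e'Qe-\hat\sigma^2{\rm tr}\,Q)^2|\mathcal F\}\le C\|Q\|_F^2,
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. The first bound and the diagonal part of the second follow from the variance formula for sampling without replacement. For the off-diagonal part, $\sum e_i=0$ gives $E(e_1^2e_2e_3|\mathcal F)=O(n^{-1})$ and $E(e_1e_2e_3e_4|\mathcal F)=O(n^{-2})$. Expanding the square and using the Cauchy--Schwarz inequality completes the argument.

\smallskip
\noindent\emph{Suprema.} For a smooth function $\phi$ on a block $(H/2,H]$,
\begin{equation}\label{sob}
\sup\phi^2\le C\int(\phi^2+\dot\phi^2)\,d\log h.
\end{equation}
Martins-Filho and Saraiva (2014) use the bandwidth derivative in the same way. Only $O(\log n)$ blocks meet $[n^{-1},1]$. By Markov's inequality, a bound on the expectation of the right side for each block therefore gives a bound whp on all these blocks, at the cost of a factor $\log^2n$.

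\smallskip
\noindent\emph{Spacings.} Write $F(x_j)=(V_0+\cdots+V_{j-1})/(V_0+\cdots+V_n)$ with independent standard exponentials $V_j$. Let $\Delta_j=x_{j+1}-x_j$ and $\theta_j=1/\{nf(F^{-1}(j/n))\}$ for $1\le j<n$, and let $\theta_n=\theta_{n-1}$. We use the following facts.

\smallskip
(S1) The ratio $\Delta_j/(\theta_jV_j)$ and its reciprocal are $O_p(1)$ uniformly in $j$. The ratio is $1+o_p(1)$ uniformly over $\min(j,n-j)\ge\log n$.

(S2) $\theta_l/\theta_j\le C(1+|l-j|)^C$. Also $\theta_l/\theta_j\to1$ uniformly over $\min(j,n-j)\ge\log^3n$ and $|l-j|\le2\log^2n$.

(S3) For each $c>0$, whp $n^{-2}\le V_j\le2\log n$ for all $j$, and every run of at least $c\log^2n$ consecutive $V_j$ has its average in $[1/2,2]$. Hence whp each interval $I$ with $nP(X_t\in I)\ge c\log^2n$ contains at least $nP(X_t\in I)/4$ design points.

\smallskip
Facts (S1) and (S2) follow from the mean value theorem, the strong law for the partial sums of the $V_j$ taken from either end, and the uniform convergence theorem and Potter's bounds for regularly varying functions (Bingham, Goldie and Teugels, 1987, Theorems 1.5.2 and 1.5.6). Fact (S3) follows from Chernoff's inequality and a union bound.

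Put $R_i=1+\Delta_i/\Delta_{i+1}$ if the nearest neighbor of $x_i$ is on its right, and $R_i=1+\Delta_{i-1}/\Delta_{i-2}$ otherwise. Take $R_i=1$ if the gap in the denominator does not exist. Then $R\le R_i$ for the deleted fit at $x_i$. A ratio $\varrho$ of independent standard exponentials has $P(\varrho>r)\le1/r$ and $E\varrho^2\mathbf 1\{\varrho\le r\}\le r$. Truncating at a large multiple of $k$ and using (S1) and (S2), we obtain for any $k=k_n\ge1$
\begin{equation}\label{ends}
\sum_{\min(i,n+1-i)\le k}R_i^2=O_p(k^2).
\end{equation}

\noindent\emph{Interior weights.} For a fit of order $p$ at $x$, let $\xi_j=(x_j-x)/h$, $\mathbf p_j=(1,\xi_j,\ldots,\xi_j^p)'$ and $\Omega=\sum_jK_j\mathbf p_j\mathbf p_j'$. Then
\begin{equation}\label{deriv}
w_j=K_j\mathbf p_j'\Omega^{-1}(1,0,\ldots,0)',\qquad\dot w_j=\xi_j^2w_j-K_j\mathbf p_j'\Omega^{-1}\sum_l\mathbf p_l\xi_l^2w_l.
\end{equation}
Let $A\subset J$ be compact, $a<1$ and $\eta_n\to0$. Bernstein's inequality on a grid of polynomial size gives, for each integer $r\ge0$ and each $c>0$,
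$$(nh)^{-1}\sum_j\xi_j^re^{-c\xi_j^2}=f(x)\int\xi^re^{-c\xi^2}d\xi+o_p(1),$$
uniformly in $x\in A$ and $h\in[n^{-a},\eta_n]$. Thus, uniformly in the same range and with or without a deletion,
\begin{equation}\label{int}
w_j=\frac{K_p^*(\xi_j)+o_p(1)e^{-\xi_j^2/4}}{nhf(x)},\qquad|w_j|+|\dot w_j|\le\frac{Ce^{-\xi_j^2/4}}{nh}\quad\mbox{whp}.
\end{equation}
Here $K_p^*$ is the equivalent kernel, and $K_1^*$ is the standard normal density. By Taylor's theorem the local linear bias is $h^2\{m''(x)/2+o_p(1)\}$, uniformly in this range.

\pf{Lemma \ref{weights}}
Part (i) follows from Cramer's rule and the Cauchy--Binet formula.

By the Gauss--Markov theorem, $w$ minimizes $\sum v_j^2/K_j$ subject to $\sum v_j=1$ and $\sum v_jd_j=0$. Therefore $\sum w_j^2/K_j\le\|v^{1l}\|^2/K_l$, which gives the first bound in (ii). Taking $l=2$ gives $\sum w_j^2/K_j\le2R^2/K_2$. Hence
$$\sum_{j\ge2}w_j^2\le2R^2,\qquad\sum_{j\ge2}|w_j|\le\sqrt2R\Big(\sum_{j\ge2}K_j/K_2\Big)^{1/2}.$$
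By (i), $|w_1|\le\sum_l\pi_{1l}|d_l|/|d_l-d_1|\le R$. This proves (ii).

For $j<l$, comparison with the pair $(1,2)$ gives
\begin{equation}\label{pi}
\pi_{jl}\le\frac{K_l}{K_2}\,\frac{(d_j-d_l)^2}{(d_1-d_2)^2}.
\end{equation}
The $\ell_1$ norm of $v^{jl}$ is $(|d_j|+|d_l|)/|d_j-d_l|\ge1$. Thus $1-\pi_{12}\le\sum_{(j,l)\ne(1,2)}\pi_{jl}\|v^{jl}\|_1\le\Xi$, and (iii) follows from (i).\eop

\pf{Lemma \ref{limit}}
Integrating (\ref{intensity}) over $y$ and rescaling $z$ shows that the expected number of terms of $S(u)$ exceeding $r$ is $c_\kappa u^{-\kappa}r^{-1/2}$. The constant $c_\kappa$ is positive. It is finite because $q_1(z)^{1/2}\le\|z\|\mathbf 1\{\|z\|>1\}$. Hence $S(u)$ is positive stable of index $1/2$. Monotonicity is clear, and right continuity follows by monotone convergence.

The map $(y,z)\mapsto(c^{\kappa+1}y,cz)$ preserves (\ref{intensity}). So the processes $S(c\,\cdot)$ and $c^{-2\kappa}S(\cdot)$ have the same law, and $S(0+)=\infty$.

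For $\beta>0$, the function $\beta u^4+S(u)$ is lower semicontinuous and diverges at $0$ and $\infty$, so it attains its minimum. The minimum is concave in $\beta$, and each minimizer $u$ yields the supergradient $u^4$. The minimizer is therefore unique for all but countably many $\beta$. By Fubini's theorem it is almost surely unique for some fixed $\beta$, and by scaling for $\beta=1$.

If $U>v$, comparison with $u=v/2$ gives $S(v/2)>15v^4/16$. This has probability $O(v^{-2-\kappa})$. Conversely, the points of $\Pi$ with $q_{2v}(z)=0$ and $q_v(z)/y^2>17v^4$ have mean number $cv^{-2-\kappa}$ and are independent of $S(2v)$. If there is such a point and $S(2v)\le v^4$, then $2v$ is better than every $u\le v$, so $U>v$. Since $P(S(2v)\le v^4)\to1$, the lower bound follows.\eop

\pf{Lemma \ref{dense}}
\emph{Step 1: all dense points.} By A1.1, for small $h$ and every $x\in J$ we have $f\ge cf(x)$ throughout one of the intervals $[x,x+h]$ and $[x-h,x]$. Let $i$ be dense and put $n_i=nf(x_i)h$. On the event in (S3), the two outer thirds of that interval at $x_i$ each contain at least $cn_i$ other points. The smallest eigenvalue of $\Omega$ is then at least $cn_i$. By (\ref{deriv}),
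$$\sum_jw_{ij}^2/K_j\le C/n_i,\qquad|w_{ij}|\le CK_j(1+|\xi_j|)/n_i.$$
Equation (\ref{deriv}) also shows that $\dot w_i$ is an orthogonal projection of $(\xi_j^2w_{ij})_j$ for the squared norm $\sum v_j^2/K_j$. Splitting at $|\xi_j|=\log n$, we get
\begin{equation}\label{wd}
\|w_i\|^2\le C/n_i,\qquad\|\dot w_i\|^2\le\sum_j\xi_j^4w_{ij}^2/K_j\le C(\log n)^4/n_i.
\end{equation}
For any $A'\subset J$,
\begin{equation}\label{leb}
E\sum_{i\ {\rm dense},\ x_i\in A'}n_i^{-1}\le h^{-1}{\rm Leb}\big(A'\cap\{f\ge1/(nH)\}\big)\le n^{o(1)}\{h^{-1}+\mathcal N(h)\},
\end{equation}
because ${\rm Leb}\{f\ge y\}=\int_{[y,\infty)}v^{-1}dG(v)$ and $G$ is regularly varying.

For the bias put $\zeta_{jl}=\xi_j^2+\xi_l^2$ and $\omega_i=n_i^{-1}\sum_{j\ne i}e^{-\xi_j^2/8}$. Since $\sum_{j<l}K_jK_l(\xi_j-\xi_l)^2=\det\Omega\ge cn_i^2$, we have $\sum\pi_{jl}e^{\zeta_{jl}/4}\le C\omega_i^2$. Moreover $\dot\pi_{jl}=\pi_{jl}(\zeta_{jl}-\bar\zeta)$, where $\bar\zeta$ is the $\pi$-average of the $\zeta_{jl}$. So (\ref{bias}) and Jensen's inequality give
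$$|b_i|+|\dot b_i|\le Ch^2\sum\pi_{jl}(1+\zeta_{jl}^2)\le Ch^2\sum\pi_{jl}e^{\zeta_{jl}/32}\le Ch^2\omega_i^{1/4}.$$
Direct integration gives $E\sum_i\omega_i\le Cn$. By the Cauchy--Schwarz inequality, with the expectation restricted to the event in (S3),
\begin{equation}\label{bd}
E\sum_{i\ {\rm dense},\ x_i\in A'}(b_i^2+\dot b_i^2)\le Cnh^4P(X_t\in A')^{1/2}.
\end{equation}
The dense set is constant on each block, and $w_{ii}=0$. Hence (\ref{perm}), (\ref{sob}) and (\ref{wd})--(\ref{bd}) show that whp, for all $h\in[n^{-a},\eta_n]$,
\begin{equation}\label{cross}
\Big|\sum_{i\ \rm dense}e_i(b_i+g_i)\Big|\le n^{o(1)}\{nh^4+h^{-1}+\mathcal N(h)\}^{1/2}.
\end{equation}
The expected number of sparse points is at most $nG(\log^2n/(nH))$. So whp their number is at most $n^{o(1)}\mathcal N(h)$ throughout this range.

\emph{Step 2: points in $A$.} These are dense for large $n$. Let $W$ have rows $w_i'$ and let $b$ have entries $b_i$, for $x_i\in A$. By (\ref{int}), the absolute row and column sums of $W$ and $\dot W$ are bounded whp, and so are their operator norms. Their squared Frobenius norms are $O(1/h)$, and $\|b\|^2+\|\dot b\|^2=O(nh^4)$. Also by (\ref{int}), $\|b\|^2+\hat\sigma^2{\rm tr}(W'W)=(1+o_p(1))\Psi_A(h)$ uniformly. Apply (\ref{perm}) and (\ref{sob}) to $b'We$ and to $e'W'We-\hat\sigma^2{\rm tr}(W'W)$. Whp both are at most $C\Psi_A(h)^{1/2}\log n$ in absolute value. Since $\Psi_A(h)\ge cn^{1/5}$,
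\begin{equation}\label{inA}
\sum_{x_i\in A}(b_i+g_i)^2=(1+o_p(1))\Psi_A(h)\quad\mbox{uniformly in }h\in[n^{-a},\eta_n].
\end{equation}

\emph{Step 3.} We have
$$D_n=\sum_{\rm dense}(b_i+g_i)^2-2\sum_{\rm dense}e_i(b_i+g_i)-\sum_{\rm sparse}e_i^2.$$
For (i), discard the terms of the first sum outside $A$. Then use (\ref{cross}), (\ref{inA}) and the bound on the number of sparse points. For (ii), bound those terms by $2b_i^2+2g_i^2$ and use (\ref{perm}) and (\ref{wd})--(\ref{bd}) with $A'=J\setminus A$. Then let $A\uparrow J$. When $\gamma<0$ we have ${\rm Leb}(J\setminus A)\to0$ and $\mathcal N(h)=o(1/h)$, which gives the last assertion.\eop

\pf{Lemma \ref{sparse}}
For $3\le j\le n-3$ put
$$y_j=N\Delta_j/s,\qquad z^{(j)}=(\Delta_{j-2},\Delta_{j-1},\Delta_{j+1},\Delta_{j+2})/s,\qquad\chi_j=|e_{j+1}-e_j|/\mu,$$
and define $S_n(u)=\sum_j\chi_j^2q_u(z^{(j)})/y_j^2$.

\emph{Step 1: a Poisson limit.} Let $\lambda_j=s/\theta_j$. When $\lambda/(ns)$ is small, the indices with $\lambda_j\le\lambda$ form runs at the two ends, and their number is $nG(\lambda/(ns))+O(1)$. Regular variation and Potter's bounds give
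\begin{equation}\label{count}
N^{-1}\#\{j:\lambda_j\le\lambda\}\to\lambda^\kappa,\qquad N^{-1}\#\{j:\lambda_j\le\lambda\}\le C(1+\lambda)^{\kappa+1}\quad\mbox{for all }\lambda>0.
\end{equation}
Fix $M>1$. Call $j$ \emph{retained} if $\min(j,n-j)\ge\log^3n$ and
$$\Pi_j\equiv(\lambda_j,NV_j,V_{j-2},V_{j-1},V_{j+1},V_{j+2})\in[1/M,M]^6.$$
Among the $O(N)$ indices with $\lambda_j\le M$, the events $NV_j\le M$ are independent and have probability $O(1/N)$. Whp no two of them occur within four indices of each other. Given which of them occur, the neighboring $V$'s are independent exponentials, up to a shift of at most $M/N$. So the retained $\Pi_j$ converge to a Poisson process on $[1/M,M]^6$ with intensity
$$\kappa\lambda^{\kappa-1}e^{-(t_1+\cdots+t_4)}\,d\lambda\,dt_0\,dt_1\cdots dt_4.$$
By (S1) and (S2), $(y_j,z^{(j)})$ is asymptotically the image of $\Pi_j$ under $(\lambda,t_0,\ldots,t_4)\mapsto(t_0,\ldots,t_4)/\lambda$. On $(0,\infty)^6$, this map sends the displayed intensity to (\ref{intensity}).

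The retained indices depend only on the design. Their marks $\chi_j$ are therefore asymptotically independent copies of $|\epsilon-\epsilon'|/\mu$, independent of the $\Pi_j$. These marks have mean one, so replacing $y$ by $y/\chi$, and discarding points with $\chi=0$, preserves (\ref{intensity}). Hence the retained part of $S_n$ converges to $S$ in finite dimensional distributions, as $n\to\infty$ and then $M\to\infty$.

\emph{Step 2: truncation.} For $1<i<n$, attach $i$ to the pair $j=i+1$ if $\Delta_i<\Delta_{i-1}$, and to $j=i-2$ otherwise. Call $i$ \emph{exposed} if $\max(\Delta_{i-1},\Delta_i)>us/2$. Let $\mathcal E$ consist of $1$, $n$ and the exposed points whose pair is not retained. We claim that for every $\varepsilon>0$,
\begin{equation}\label{trunc}
\lim_{M\to\infty}\limsup_nP\Big(\sum_{i\in\mathcal E}R_i^2>\varepsilon N^2\Big)=0.
\end{equation}
By (\ref{ends}), the $O(\log^3n)$ most extreme ranks are negligible. By symmetry it suffices to treat $i=j-1$. By (S1) and (S2), on an event of arbitrarily high probability, every such exposed point has $V_{j-2}>c\lambda_j$ and $R_i\le C(1+\varrho_j)$, where $\varrho_j=V_{j-1}/V_j$. Note that $\varrho_j$ is independent of $V_{j-2}$, and that $\sum_je^{-c\lambda_j}=O(N)$ by (\ref{count}). For $\eta>0$, the terms with $\varrho_j\le\eta N$ thus have expected sum at most $C(N+\eta N^2)$.

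The density of $NV_j$ is at most $1/N$. So the expected number of remaining terms is at most $N^{-1}\sum_j\varphi_M(\lambda_j)$, where
$$\varphi_M(\lambda)=\int\mathbf 1\{t_0<t_2/\eta,\ t_1>c\lambda,\ (\lambda,t)\notin[1/M,M]^6\}\,e^{-(t_1+\cdots+t_4)}\,dt\le e^{-c\lambda}/\eta.$$
By (\ref{count}) this converges to $\int\varphi_M(\lambda)\kappa\lambda^{\kappa-1}d\lambda$, which tends to zero as $M\to\infty$. Letting $\eta\downarrow0$ proves (\ref{trunc}).

If $\tau_-(z^{(j)})>u$, then $j-1$ is exposed and attached to $j$, and $z_2^{(j)}/y_j\le R_{j-1}/N$. The symmetric statement holds for $\tau_+$ and $j+2$. Since $E(\chi_j^2|\mathcal F)\le C$ whp, (\ref{trunc}) shows that the part of $S_n(u)$ that is not retained is negligible. This proves the convergence of $S_n$ to $S$.

\emph{Step 3: proof of (i).} For retained $j$, call $j-1$ \emph{active} if $\tau_-(z^{(j)})>u$, and call $j+2$ active if $\tau_+(z^{(j)})>u$. Distinct pairs give distinct active points. They have $nf(x_i)s=O_p(1)$, so whp they are sparse for all $h\le u\tilde h$. The limit intensity gives no mass to $\{\tau_\pm=u\}$. With arbitrarily high probability we may therefore assume that $|\tau_\pm(z^{(j)})-u|\ge c$ for all retained $j$.

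Let $i=j-1$ be active. Its two nearest neighbors are $x_j$ and $x_{j+1}$, and $d_3^2-d_2^2=s^2\{\tau_-^2+o_p(1)\}$. For $h\le u\tilde h$ we have $s^2/(2h^2)\ge2\nu u^{-2}\log n$. Hence, for $l\ge3$,
$$K_l/K_2\le N^{-2\tau_-^2/u^2+o_p(1)}.$$
By (S1)--(S3), whp at most $3\log^2n$ points lie within $s\log n$ of $x_i$. The other points contribute less than any negative power of $n$ to $\Xi$. Since $|d_1-d_2|\asymp s/N$,
\begin{equation}\label{xi}
\Xi\le N^{2-2\tau_-^2/u^2+o_p(1)}\le N^{-c},\quad\mbox{uniformly in }h\le u\tilde h.
\end{equation}
Lemma \ref{weights}(iii) and the boundedness of $m$ and $m'$ now give
\begin{equation}\label{active}
r_i(h)=\Delta_{j-1}(e_{j+1}-e_j)/\Delta_j+o_p(N),\quad\mbox{uniformly in }h\le u\tilde h.
\end{equation}
The case $i=j+2$ is symmetric. So the sum of $r_i^2/(\mu N)^2$ over active points equals the retained part of $S_n(u)$ plus $o_p(1)$. Letting $M\to\infty$ proves (i).

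\emph{Step 4: noise at the other sparse points.} Now let $a>0$ and $h=u\tilde h$. There are at most $N^{1+o(1)}$ sparse points whp, so their $e_i^2$ sum to $o_p(N^2)$. We bound $\|w_i\|^2$ by Lemma \ref{weights}(ii) in three cases.

If $1<i<n$ is not exposed, let $l$ be the adjacent point on the side opposite its nearest neighbor. Then $\|v^{1l}\|\le1$, and $\|w_i\|^2\le\exp\{s^2/(8\tilde h^2)\}=n^{\nu/2}$. These points contribute at most $N^{3/2+o(1)}$ in total.

If $i=j-1$ is attached to a retained pair but is not active, let $l$ be the nearer of $x_{j-2}$ and $x_{j+2}$. Then $\|v^{1l}\|=O_p(1)$ and $K_1/K_l=N^{2\tau_-^2/u^2+o_p(1)}=o_p(N^2)$. The case $i=j+2$ is symmetric, and there are $O_p(1)$ such points.

If $i\in\mathcal E$, use $\|w_i\|^2\le3R_i^2$ and (\ref{trunc}).

By (\ref{perm}), the sum of $g_i^2/N^2$ over sparse points that are not active therefore tends to zero in probability, as $n\to\infty$ and then $M\to\infty$.

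\emph{Step 5: bias at the sparse points.} If $\theta_i\le1$, then (S1)--(S3) give $|d_2|=O_p(\log n)$ and $|d_1-d_2|^{-1}=O_p(n^3)$, uniformly in $i$. Since $h=n^{-a+o(1)}$, (\ref{pi}) shows that the pairs with $|d_l|>|d_2|+1$ are negligible in (\ref{bias}). Hence $|b_i|=O_p(\log^2n)$ uniformly, and these sparse points contribute $o_p(N^2)$ to $\sum b_i^2$.

The indices with $\theta_i>1$ are among the $nG(1/n)+O(1)\le Nn^{-c}$ most extreme ranks. For such $i$, (S1)--(S3) show that whp any $\lceil\log^2n\rceil$ consecutive gaps within $2\log^2n$ ranks of $i$ have total length at least $(\log n)^{-C}$, which exceeds $h\log n$. So at most $3\log^2n$ points have $|d_l|\le|d_2|+h\log n$, and $\sum_{l\ge2}K_l/K_2\le4\log^2n$. As $m$ is bounded, Lemma \ref{weights}(ii) gives $|b_i|\le CR_i\log n$. By (\ref{ends}), these points also contribute $o_p(N^2)$.

Together with (\ref{active}) and Step 4, this proves (ii).\eop

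\pf{Lemma \ref{large}}
The process $(X_t,Y_t)$ is ergodic. Suppose $h<\infty$ or $EX_t^2<\infty$. The summands in the normal equations are then continuous in the evaluation point and the bandwidth, and have an integrable envelope locally. The uniform ergodic theorem gives the first assertion. Deleting the observation at the evaluation point changes the averages by $O((1+\max|Y_t|)/n)=o(1)$.

Suppose instead that $h=\infty$ and $EX_t^2=\infty$. Let $E_K$ and $P_K$ denote kernel-weighted sample averages, and let $d=X-x$. Uniformly on compact sets, $n^{-1}\sum(1-K_j)\to0$. Thus $E_KY\to Em(X_t)$, $E_KY^2=O(1)$ and $E_Kd^2\to\infty$. For every $M$,
$$|E_Kd|\le M+\{E_Kd^2\,P_K(|d|>M)\}^{1/2},$$
so $(E_Kd)^2/{\rm Var}_K(d)\to0$. The fit equals $E_KY-E_Kd\,{\rm Cov}_K(d,Y)/{\rm Var}_K(d)$, which therefore tends to $Em(X_t)$.

In all cases, keep only the terms of $CV$ with $X_t$ in a compact $A$, and let $A\uparrow J$. Along the given sequence this yields $\liminf CV/n\ge\sigma^2+\int(m_h-m)^2f$. The integral is positive by A3.2 if $h<\infty$, and by $B>0$ if $h=\infty$. Compactness of $[\eta,\infty]$ finishes the proof.\eop

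\pf{Theorem \ref{main}}
Write $C_n=D_n+L_n$, so that $\hat h_n$ minimizes $C_n$ by (\ref{split}). By Lemma \ref{large}, we may choose $\eta_n\to0$ so slowly that $\eta_n\ge1/\log n$ and whp
\begin{equation}\label{big}
C_n(h)\ge n/\log n\quad\mbox{for all }h\ge\eta_n.
\end{equation}
Let $0\le a<1$ with $\nu(a)>0$, and let $\delta>0$. Since $S(1)>0$, Lemma \ref{sparse}(i) gives whp
\begin{equation}\label{small}
L_n(h)\ge n^{2\nu(a)-\delta}\quad\mbox{for all }h\le n^{-a}.
\end{equation}
Fix $\bar a\in(1/5,1)$ with $2\nu(\bar a)>1$, which is possible because $\nu(1)=1$. As $D_n\ge-\sum e_i^2$, (\ref{small}) shows that whp $C_n(h)\ge n$ for all $h\le n^{-\bar a}$.

(a) Here $\kappa>9/8$ and $J$ is bounded, so the $b_i$ are bounded by (\ref{bias}). At $h=h_n^*$, whp the sparse points are among the $k=n^{1/10-c}$ most extreme ranks, because $1-4\kappa/5<1/10$. By Lemma \ref{weights}(ii), (\ref{perm}) and (\ref{ends}), $L_n(h_n^*)=O_p(k^2)=o_p(n^{1/5})$. Lemma \ref{dense}(ii) then gives $C_n(h_n^*)\le(1+o_p(1))\Psi_J(h_n^*)$. Hence $\hat h_n\in[n^{-\bar a},\eta_n]$ whp.

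On this range $\mathcal N(h)=h^{-1}(nh)^{1-\kappa}\le n^{-c}/h$. Lemma \ref{dense}(i), with $A\uparrow J$ and $\delta\downarrow0$, gives $C_n(h)\ge(1-o_p(1))\Psi_J(h)$ uniformly. So $\Psi_J(\hat h_n)/\Psi_J(h_n^*)\pto1$. Since $\Psi_J(uh_n^*)/\Psi_J(h_n^*)=(u^4+4/u)/5$, part (a) follows.

(b) Take $\tilde h=h_n$ and $a=\rho$ in Lemma \ref{sparse}. By (\ref{hn}), $Bnh_n^4\sim\mu^2N^2$. The condition $\gamma>-1/9$ is equivalent to $\rho<2\nu$, so $h_n^{-1}+\mathcal N(h_n)\le N^2n^{-c}$. Put $\Phi_n(u)=C_n(uh_n)/(\mu N)^2$. We claim that for fixed $0<u<u'$,
\begin{align}
\Phi_n(u)&\le u^4+S_n(u)+o_p(1),&\inf_{[u,u']}\Phi_n&\ge u^4+S_n(u')-o_p(1),\label{epi1}\\
\inf_{[u,\infty]}\Phi_n&\ge u^4-o_p(1),&\inf_{[0,u']}\Phi_n&\ge S_n(u')-o_p(1).\label{epi2}
\end{align}
The first three follow from Lemmas \ref{dense} and \ref{sparse} and from (\ref{big}).

For the fourth, choose $\rho=a_0<a_1<\cdots<a_r=\bar a$ with $\nu(a_{k+1})<2\nu(a_k)$, and take $\delta$ small. On $[n^{-a_1},u'h_n]$, Lemma \ref{dense}(i) gives $D_n\ge-n^{\nu(a_1)+\delta}=-o(N^2)$, and Lemma \ref{sparse}(i) applies. On $[n^{-a_{k+1}},n^{-a_k}]$ with $k\ge1$, Lemma \ref{dense}(i) and (\ref{small}) give whp
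$$C_n\ge n^{2\nu(a_k)-\delta}-n^{\nu(a_{k+1})+\delta},$$
which is of larger order than $N^2$. Below $n^{-\bar a}$ we have $C_n\ge n$, also of larger order. This proves the claim.

Every subsequence has a further subsequence along which $(\hat h_n/h_n,(S_n(u))_{u\in\mathbb Q_+})$ converges in law to some $(U',S)$, with $U'\in[0,\infty]$. Apply the portmanteau theorem for open sets to (\ref{epi1}) and (\ref{epi2}). Almost surely, for all positive rationals $u<u'$ and $v$, the quantity $v^4+S(v)$ is at least
$$u^4+S(u')\ \mbox{ if }u<U'<u',\qquad u^4\ \mbox{ if }U'>u,\qquad S(u')\ \mbox{ if }U'<u'.$$
The last two bounds exclude $U'=\infty$ and $U'=0$. In the first, let $u\uparrow U'$ and $u'\downarrow U'$. By right continuity, $U'$ minimizes $u^4+S(u)$, so $U'=U$ by Lemma \ref{limit}. This proves $\hat h_n/h_n\dto U$. Since $U$ is positive, finite and nondegenerate, no nonstochastic sequence satisfies (\ref{ratio}).

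(c) Here $\nu(0)=1-\kappa>1/2$. Lemma \ref{sparse}(i) with $\tilde h=1$ gives $\inf_{h\le u}CV(h)/n\pto\infty$ for each $u$. At $h=\infty$, the deleted residual is the ordinary least squares residual times $1+\|w_i\|^2$. By Lemma \ref{weights}(ii), $\|w_i\|^2\le1$ for $1<i<n$, and $\|w_i\|^2\le3R_i^2=O_p(1)$ for $i=1,n$. Hence $CV(\infty)=O_p(n)$, and $\hat h_n\pto\infty$. Lemma \ref{large} gives the limit of the estimator.\eop

\pf{Theorem \ref{normal}}
Index the weights by rank and put
$$T_n(u)=\frac{\sum_jw_j(uh_n)e_j}{\sigma\|w(uh_n)\|}.$$
By (\ref{int}), $\|w(uh_n)\|\asymp(nh_n)^{-1/2}$ locally uniformly in $u$. By A4 and Theorem \ref{main}(b), the studentized statistic is $(\sigma/\tilde\sigma)T_n(\hat h_n/h_n)+o_p(1)$. By (\ref{perm}) and (\ref{int}), $\int(dT_n/du)^2du=O_p(1)$ over each compact subinterval of $(0,\infty)$. The Cauchy--Schwarz inequality then shows that $T_n$ is stochastically equicontinuous there.

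Choose $\delta>0$ with $\nu+2\delta<1/2$. By (\ref{count}), $\lambda_j\ge n^c$ whenever $\min(j,n-j)\ge n^{\nu+\delta}/2$. By (S1) and (S3), the corresponding gaps are uniformly $o_p(s)$. So for fixed $u$, whp $S_n(u)$ involves only the errors at the $n^{\nu+\delta}$ most extreme ranks at each end.

Condition on $\mathcal F$ and on these errors. By (\ref{int}), their contribution to $T_n$ is negligible. The other errors are a uniform permutation of numbers with mean $o_p(n^{-1/2})$, variance $\sigma^2+o_p(1)$ and third absolute moment $O_p(1)$. The weights satisfy $\max_j|w_j|=o_p(\|w\|)$ and $(\sum_jw_j)^2/n=o_p(\|w\|^2)$. The central limit theorem for linear permutation statistics (H\'ajek, 1961) therefore applies conditionally. By (\ref{int}), the limiting covariance of $T_n(u)$ and $T_n(v)$ is the nonrandom quantity
$$\frac{\int K_p^*(\xi/u)K_p^*(\xi/v)\,d\xi}{\sqrt{uv}\int(K_p^*)^2}.$$
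Hence $(S_n,T_n)$ converges to $(S,T)$, where $T$ is a continuous centered Gaussian process with unit variance, independent of $S$. Include $T_n$ in the subsequence argument for Theorem \ref{main}(b). This gives $(\hat h_n/h_n,T_n(\hat h_n/h_n))\dto(U,T(U))$. Given $S$, the variable $T(U)$ is standard normal.\eop

\pf{Corollary \ref{cover}}
By (\ref{int}) and Taylor's theorem, for $p=2r-1$,
$$\bar m_p(x;\hat h_n)-m(x)=\hat h_n^{p+1}\{c_pm^{(p+1)}(x)+o_p(1)\},\qquad c_p=\frac{\int\xi^{p+1}K_p^*(\xi)\,d\xi}{(p+1)!}=\frac{(-1)^{r+1}}{2^rr!}.$$
The standard error has exact order $(nh_n)^{-1/2}$ in probability. The quantity $nh_n^{2p+3}$ tends to zero if $\gamma<\gamma_p$ and to infinity if $\gamma>\gamma_p$. All the assertions now follow from Theorem \ref{normal}.\eop

\pf{Corollary \ref{ise}}
Use Step 1 of the proof of Lemma \ref{sparse} with $\tilde h=h_n$. For $M$ large, with limiting probability at least $1-\varepsilon$ there is a retained $j$ with $\chi_j\ge1/M$. The set of $x$ with $\Delta_{j-1}/8\le x_j-x\le\Delta_{j-1}/4$ then has $F$-measure at least $c/n$. For these $x$, the two nearest design points are $x_j$ and $x_{j+1}$, and $d_3^2-d_2^2\ge cs^2$. If $u$ is small, the argument for (\ref{xi}) gives $\Xi\le N^{-1}$ for all $h\le uh_n$. By Lemma \ref{weights}(iii), $|\hat m_1(x;h)|\ge cN$ on this set. So for $h\le uh_n$ the integral is at least $cN^2/n\asymp h_n^4$.

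Let $\eta_n\to0$, let $h\in[uh_n,\eta_n]$, and take $A$ as in Lemma \ref{dense}(i). By (\ref{int}), whp the integrated squared bias over $A$ is at least $ch^4$. By (\ref{perm}), (\ref{sob}), (\ref{int}) and A4, the integrated squared noise over $A$ is $O_p(\log^2n/(nh))=o_p(h^4)$, uniformly. So the bound holds on this range.

Finally, by Lemma \ref{large} and A3, the infimum of the integral over $h\ge\eta$ is eventually bounded away from zero for each fixed $\eta>0$. Choosing $\eta_n\to0$ slowly enough completes the proof.\eop

\end{document}
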